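\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Sn}{\mathbb{S}^n}
\newcommand{\cA}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The least rank of inexact projections in the Levenberg-Marquardt method for linear equations over the spectrahedron}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over the spectrahedron, the Levenberg-Marquardt method with inexact projections of Gon\c calves, Gon\c calves and Oliveira saves work by using projections of low rank. We determine how low this rank can be. We first find an inexact projection of least rank in closed form. It is built from the same eigenpairs as the truncated projection used by those authors, but with different weights. We then consider linear equations with orthonormal coefficient matrices that satisfy an error bound on the spectrahedron. For a fixed forcing parameter $\theta\in(0,1)$ and a fixed error bound constant $\kappa\ge 90/(1-\theta)^2$, we find the rank needed to reach a residual $\delta$, in the worst case over all dimensions. With the best choice of inexact projections, it is $\Theta(1)$ if all solutions have bounded rank, $\Theta(\log(1/\delta))$ if the starting point has rank one and all combinations of the coefficient matrices have rank at most a fixed $s\ge3$, and $\Theta(1/\delta^2)$ if one only knows that some solution has rank one. With truncated projections, the first two orders both become $\Theta(1/\delta)$.
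\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{eq:prob}
\text{Find } X\in\Sn:\quad F(X):=\cA(X)-b=0,\quad X\in C,
\end{equation}
where $\Sn$ is the space of real symmetric $n\times n$ matrices, $\cA(X)=(\langle A_\ell,X\rangle)_{\ell=1}^m$, and $C=\{X\in\Sn: X\succeq0,\ \tr X=1\}$ is the spectrahedron. We write $C^*$ for the solution set.

Projected Levenberg-Marquardt methods for constrained equations alternate an unconstrained step $d_k$ with a projection onto the feasible set; see \cite{BFHRS,BFHIY,KYF}. A projection onto $C$ requires, in general, a full spectral decomposition. Gon\c calves, Gon\c calves and Oliveira \cite{GGO} proposed a method with inexact projections, the LMM-IP, which accepts any $X_{k+1}\in C$ such that
\begin{equation}\label{eq:test}
\langle X_k+d_k-X_{k+1},\,W-X_{k+1}\rangle\le\theta^2\|d_k\|^2,\qquad\forall\, W\in C.
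\end{equation}
For problem \eqref{eq:prob}, they try the \emph{truncated projection}, that is, the matrix of rank at most $p$ in $C$ nearest to $X_k+d_k$, and they double $p$ until \eqref{eq:test} holds. After experiments with $\theta=0.9$, in which the full step was always accepted, they suggest this scheme for problems that are expected to have a solution of low rank. Their theorems concern the outer iterations and give no bound on $p$, which governs both the cost of an iteration and the storage. Tests of the type \eqref{eq:test} have since been used in other methods \cite{AFP,DFP}.

It is classical that a test such as \eqref{eq:test} with right-hand side $\varepsilon$ can be met with rank $O(1/\varepsilon)$, and that this is sometimes necessary \cite{Hazan}, \cite[Section~7.4]{Jaggi}. For the LMM-IP this gives rank $O(1/\delta^2)$ at residual $\delta$. Garber \cite{Garber19} showed that exact projected gradient steps have low rank near a minimizer at which the gradient has a spectral gap. That result does not apply to \eqref{eq:prob}, because the gradient of $\|F\|^2$ vanishes on $C^*$. Linear convergence with partial spectral decompositions has been obtained for other algorithms, of Frank-Wolfe type \cite{AHHL,Garber26,QWZ}. In the context of iterative thresholding, Liu and Foygel Barber \cite{LB} observed that the nearest low-rank matrix need not be the best one to use. To our knowledge, neither the least rank compatible with \eqref{eq:test} nor its growth along the iterations has been determined.

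Our goal is to answer both questions. We first give a formula for a matrix of least rank that satisfies \eqref{eq:test} (Theorem~\ref{thm:opt}). We then suppose that the $A_\ell$ are orthonormal and that $\dist(X,C^*)\le\kappa\|F(X)\|$ on $C$, and we prove the matching upper and lower bounds of Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Worst-case rank, over all $n$, needed by the LMM-IP to reach $\|F(X_k)\|\le\delta$. Here $\theta\in(0,1)$, $\kappa\ge90/(1-\theta)^2$, $r\ge1$ and $s\ge3$ are fixed; see Corollary~\ref{cor:table}.}\label{tab}
\vspace{0.2cm}
{\small
\begin{tabular}{lcc}
\hline
Structure of the problem & Best projections & Truncated\\
\hline
all solutions have rank $\le r$ & $\Theta(1)$ & $\Theta(1/\delta)$\\
all $\sum_\ell y_\ell A_\ell$ have rank $\le s$, and $\rank X_0=1$ & $\Theta(\log(1/\delta))$ & $\Theta(1/\delta)$\\
some solution has rank one & $\Theta(1/\delta^2)$ & $\Theta(1/\delta^2)$\\
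\hline
\end{tabular}}
\end{table}

Thus, the rank used by the scheme of \cite{GGO} can grow exponentially with the iteration count. This happens already for two equations that prescribe two diagonal entries (Theorem~\ref{thm:trunc}). Changing the weights of the same eigenvectors reduces the rank to the orders in the first column, and no way of choosing the inexact projections does better. In the first row, the constant is of order $r\kappa^2/\theta^2$ when $\theta$ stays away from $1$. The least immediate lower bound is the logarithmic one (Theorem~\ref{thm:log}). There, each step can be made with a bounded increase of the rank, and we must show that these increases accumulate for every admissible choice.

\ \\
{\bf Outline of the paper:} Section~\ref{sec:proj} constructs inexact projections of least rank. Section~\ref{sec:upper} recalls the LMM-IP and bounds the rank of its iterates from above. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:final} discusses their scope.
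\\[2mm]
{\bf Notation:} The space $\Sn$ carries the trace inner product and the Frobenius norm $\|\cdot\|$, for which $C$ has diameter $\sqrt2$. Eigenvalues are ordered as $\lambda_1(X)\ge\dots\ge\lambda_n(X)$. We write $e_i$ for the canonical vectors, $P_C$ for the orthogonal projection onto $C$, and $a_+=\max\{a,0\}$. We use the standard eigenvalue inequalities of Weyl and Ky Fan, as well as $\langle X,Y\rangle\le\sum_i\lambda_i(X)\lambda_i(Y)$ and its equivalent form $\sum_i(\lambda_i(X)-\lambda_i(Y))^2\le\|X-Y\|^2$; see \cite{Bhatia}.

\section{Inexact projections of least rank}\label{sec:proj}

This section deals with a single projection and does not involve $F$. We begin by writing the inexact projections of \cite{GGO} in terms of a gap function.

\begin{definition}
The gap of $Z\in C$ with respect to $Y\in\Sn$ is
\[
g(Y,Z):=\max_{W\in C}\langle Y-Z,W-Z\rangle=\lambda_1(Y-Z)-\langle Y-Z,Z\rangle .
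\]
The matrix $Z$ is an $\varepsilon$--projection of $Y$ if $g(Y,Z)\le\varepsilon$.
\end{definition}

By \cite[Proposition~1]{GGO}, an $\varepsilon$--projection $Z$ of $Y$ satisfies $\|Z-P_C(Y')\|\le\|Y-Y'\|+\sqrt\varepsilon$ for all $Y'\in\Sn$. The choices $Y'=W$ and $Y'=Y$ give
\begin{equation}\label{eq:nonexp}
\max\{\|Z-W\|,\|Z-Y\|\}\le\|Y-W\|+\sqrt\varepsilon,\qquad\forall\,W\in C.
\end{equation}

Let $Y=\sum_i\lambda_iv_iv_i^T$ be a spectral decomposition with $\lambda_i=\lambda_i(Y)$. All statements below hold for every choice of the eigenvectors. For $1\le p<n$, set
\[
a_i:=\lambda_i-\lambda_{p+1}\quad(i\le p),\qquad t_p:=1-\sum_{i\le p}a_i .
\]
Recall that $P_C(Y)=\sum_i(\lambda_i-\tau)_+v_iv_i^T$, where $\tau$ makes the trace equal to one. Hence $\rank P_C(Y)\le p$ if and only if $t_p\le0$.

\begin{definition}
If $p=n$ or $t_p\le0$, let $T_p(Y)=R_p(Y):=P_C(Y)$. Otherwise, let
\[
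T_p(Y):=\sum_{i\le p}\Big(a_i+\frac{t_p}{p}\Big)v_iv_i^T,\qquad
R_p(Y):=\sum_{i\le p}\Big(a_i+\frac{(\nu-a_i)_+}{2}\Big)v_iv_i^T,
\]
where $\nu>0$ is the unique solution of $\sum_{i\le p}(\nu-a_i)_+=2t_p$.
\end{definition}

Both matrices belong to $C$ and have rank at most $p$. The first one is the truncated projection, which is nearest to $Y$ among such matrices \cite{KBCK} and is used in \cite[Section~4.2]{GGO}. It spreads the missing trace $t_p$ evenly, whereas $R_p(Y)$ assigns it to the smallest retained eigenvalues. We now show that the second rule minimizes the gap.

\begin{theorem}\label{thm:opt}
Let $1\le p<n$ and $t_p>0$. Then $g(Y,T_p(Y))=t_p/p$, while
\[
\min_{Z\in C,\ \rank Z\le p}g(Y,Z)=g(Y,R_p(Y))=\frac14\sum_{i\le p}(\nu^2-a_i^2)_+\ \ge\ \frac{t_p^2}{p}.
\]
\end{theorem}
\begin{proof}
Let $\mathcal U=\{u\in\mathbb R^p: u\ge0,\ \sum_iu_i=t_p\}$. For $u\in\mathcal U$, the matrix $Z_u=\sum_{i\le p}(a_i+u_i)v_iv_i^T$ lies in $C$. The eigenvalues of $Y-Z_u$ are $\lambda_{p+1}-u_i$ for $i\le p$, and $\lambda_i$ for $i>p$. The largest is $\lambda_{p+1}$, and so
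\begin{equation}\label{eq:Zu}
g(Y,Z_u)=\sum_{i\le p}u_i(a_i+u_i)\ge\sum_{i\le p}u_i^2\ge\frac{t_p^2}{p}.
\end{equation}
The choice $u_i=t_p/p$ gives $g(Y,T_p(Y))=t_p/p$. The choice $u_i=(\nu-a_i)_+/2$ satisfies $a_i+2u_i\ge\nu$, with equality when $u_i>0$. It therefore minimizes the convex function $\sum_iu_i(a_i+u_i)$ over $\mathcal U$, and the minimum value is $\frac14\sum_i(\nu^2-a_i^2)_+$.

It remains to prove that, for any $Z\in C$ of rank at most $p$, some $u\in\mathcal U$ satisfies $g(Y,Z_u)\le g(Y,Z)$. Put $z_i=\lambda_i(Z)$ and $\sigma=\lambda_1(Y-Z)$. Since $Y\preceq Z+\sigma I$, we have $\lambda_i\le z_i+\sigma$ for all $i$. In particular, $\sigma\ge\lambda_{p+1}$. Moreover,
\[
g(Y,Z)=\sigma+\|Z\|^2-\langle Y,Z\rangle\ \ge\ \Gamma(z,\sigma):=\sigma+\sum_{i\le p}z_i(z_i-\lambda_i).
\]
Consider the convex set of all pairs $(z,\sigma)$ with $z$ in the unit simplex of $\mathbb R^p$ and $z_i+\sigma\ge\lambda_i$ for $i\le p$. On this set, $\Gamma$ is convex and equals $\sum_{i\le p}z_i(z_i+\sigma-\lambda_i)\ge0$. The pair $\hat z_i=a_i+t_p/p$, $\hat\sigma=\lambda_{p+1}-t_p/p$ belongs to the set, and $\Gamma(\hat z,\hat\sigma)=0$. As $\hat\sigma<\lambda_{p+1}\le\sigma$, the segment from $(z,\sigma)$ to $(\hat z,\hat\sigma)$ contains a pair $(z',\lambda_{p+1})$, and $\Gamma(z',\lambda_{p+1})\le\Gamma(z,\sigma)$ by convexity. Finally, $u=z'-a$ lies in $\mathcal U$, and $\Gamma(z',\lambda_{p+1})=g(Y,Z_u)$ by \eqref{eq:Zu}.
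\end{proof}

\begin{remark}
(i) If $p$ is the least index with $g(Y,R_p(Y))\le\varepsilon$, then $R_p(Y)$ has the least rank among all $\varepsilon$--projections of $Y$. This matrix and its gap are determined by the $p+1$ leading eigenpairs of $Y$, as is the case for $T_p(Y)$.
(ii) For $Y=(1-t)e_1e_1^T$ with $0<t\le1/3$ and $2\le p<n$, the gap of $T_p(Y)$ is $t/p$ and that of $R_p(Y)$ is $t^2/(p-1)$. If $t=10^{-3}$, $\varepsilon=(0.9\,t)^2$ and $n\ge1235$, truncation needs rank $1235$, whereas rank $3$ suffices.
\end{remark}

The next two corollaries will provide upper and lower bounds on the rank, respectively. The perturbation estimates in the first one are similar to those in the proof of \cite[Theorem~1]{Garber19}.

\begin{corollary}\label{cor:up}
Let $1\le r<p<n$ and $\xi:=(1-\sum_{i\le r}\lambda_i+r\lambda_{p+1})_+$. Then
\[
g(Y,R_p(Y))\le\frac{\xi^2}{p-r},\qquad g(Y,T_p(Y))\le\frac{\xi}{p}.
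\]
Moreover, for every $W\in C$ of rank at most $r$:
\begin{itemize}
\item[(a)] if $p\ge2r$, then $\xi\le\sqrt{2r}\,\|Y-W\|$;
\item[(b)] if $\rank(Y-W)\le s$ and $p\ge r+s$, then $\xi\le\sqrt s\,\|Y-W\|$.
\end{itemize}
\end{corollary}
\begin{proof}
Both gaps vanish if $t_p\le0$. Otherwise, $\xi=t_p+\sum_{r<i\le p}a_i\ge t_p$, which gives the bound for $T_p(Y)$. In \eqref{eq:Zu}, take $u_i=0$ for $i\le r$ and $u_i=t_p/(p-r)$ for $r<i\le p$. The resulting gap is $t_p\xi/(p-r)$, which gives the bound for $R_p(Y)$.

(a) Since $r\lambda_{p+1}\le\sum_{r<i\le2r}\lambda_i$, we have $\xi\le\sum_{i\le2r}|\lambda_i-\lambda_i(W)|\le\sqrt{2r}\,\|Y-W\|$.

(b) Here $\rank Y\le p$, and so $\lambda_{p+1}\le0$. Let $P$ be an orthogonal projector of rank $r$ whose range contains that of $W$. Then
\[
\sum_{i\le r}\lambda_i\ge\langle P,Y\rangle=1+\langle P,Y-W\rangle\ge1-\sum_i|\lambda_i(Y-W)|\ge1-\sqrt s\,\|Y-W\|.\qedhere
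\]
\end{proof}

\begin{corollary}\label{cor:low}
Let $n\ge3$ and $Y=M-\alpha uu^T$, where $u\in\mathbb R^n$, $\alpha\ge0$, $M\succeq0$ and $t:=1-\tr M>0$. Then $t_p\ge t$ for all $p\le n-2$. Consequently, if $Z$ is an $\varepsilon$--projection of $Y$ with $\varepsilon>0$, then $\rank Z\ge\min\{n-1,t^2/\varepsilon\}$. If $Z$ is also a truncated projection, then $\rank Z\ge\min\{n-1,t/\varepsilon\}$.
\end{corollary}
\begin{proof}
The matrix $Y$ has at most one negative eigenvalue, so $\lambda_{p+1}\ge0$ for $p\le n-2$. Also, $\sum_{i\le p}\lambda_i\le\tr M$ because $Y\preceq M$. Hence $t_p\ge t$, and in particular $\rank P_C(Y)\ge n-1$. A truncated projection of rank $p\le n-2$ is therefore $T_p(Y)$. Both bounds now follow from Theorem~\ref{thm:opt} with $p=\rank Z$.
\end{proof}

\section{Rank of the iterates of the LMM-IP}\label{sec:upper}

We now apply these projections in the method of \cite{GGO}. The following assumptions are in force from here on.

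\begin{itemize}
\item[{\bf(H0)}] The set $C^*$ is nonempty and $A_1,\dots,A_m$ are orthonormal.
\item[{\bf(H1)}] There is $\kappa\ge1$ such that $\dist(X,C^*)\le\kappa\|F(X)\|$ for all $X\in C$.
\end{itemize}
Some statements will also assume one of two structural conditions.
\begin{itemize}
\item[{\bf(H2)}] Every matrix in $C^*$ has rank at most $r$.
\item[{\bf(H3)}] Every linear combination of $A_1,\dots,A_m$ has rank at most $s$.
\end{itemize}

Under {\bf(H0)}, $\Pi:=\cA^*\cA$ is an orthogonal projector and $\|F(X)\|=\|\Pi(X-X_*)\|$ for every $X_*\in C^*$. Thus $\|F(X)\|\le\dist(X,C^*)\le\sqrt2$ on $C$. The Levenberg-Marquardt system $(\Pi+\mu_kI)d_k=-\cA^*F(X_k)$ can be solved explicitly, and the method takes the following form.
\\[3mm]
\fbox{
\begin{minipage}{0.94\textwidth}
{\bf LMM-IP for problem \eqref{eq:prob}}
\begin{description}
\item[Step 0.] Choose $X_0\in C$ and $\theta\in(0,1)$. Put $k=0$.
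\item[Step 1.] Let $F_k:=F(X_k)$, and stop if $F_k=0$. Put $\mu_k:=\|F_k\|^2$ and
\[
q_k:=\frac1{1+\mu_k},\qquad d_k:=-q_k\cA^*F_k,\qquad Y_k:=X_k+d_k .
\]
\item[Step 2.] Put $\varepsilon_k:=\theta^2\|d_k\|^2$ and let $X_{k+1}$ be an $\varepsilon_k$--projection of $Y_k$.
\item[Step 3.] Increase $k$ by one and return to Step~1.
\end{description}
\end{minipage}}
\\[3mm]
Note that $q_k\in[1/3,1)$ and $\|d_k\|=q_k\|F_k\|$. Any sequence generated in this way is called a \emph{run}. A run is \emph{truncated} if each $X_{k+1}$ equals $T_p(Y_k)$ for some $p$ depending on $k$. It is \emph{minimal} if each $X_{k+1}$ equals $R_p(Y_k)$ for the least $p$ accepted in Step~2.

\begin{remark}
(i) Any consistent linear system can be rewritten with orthonormal coefficient matrices. The test problems of \cite{GGO} over the spectrahedron prescribe entries of $X$. Such systems satisfy {\bf(H0)} after scaling and removal of repetitions, and {\bf(H3)} with $s=2m$.
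(ii) The analysis in \cite{GGO} requires the error bound on a full neighborhood of a solution $X_*$ in $\Sn$. This forces $X_*\pm K\in C$ for all small $K\in\ker\cA$, and hence $m\ge n(n+1)/2-r(r+1)/2$ if $\rank X_*=r$. For this reason we impose the bound on $C$ only.
\end{remark}

For exact projections, local linear convergence under a constrained error bound is known \cite{BFHRS}. We need an explicit estimate that is valid for all $\theta<1$.

\begin{proposition}\label{prop:conv}
Every run satisfies, for all $X_*\in C^*$ and all $k$,
\[
\|X_k-X_*\|^2\le2\|X_0-X_*\|^2,\qquad \|F_k\|^2\le4\Big(1-\frac{1-\theta^2}{3\kappa^2}\Big)^k .
\]
\end{proposition}
\begin{proof}
Let $D=X_{k+1}-X_k$. Using \eqref{eq:test} with $W=X_*$, and $\langle d_k,X_k-X_*\rangle=-q_k\|F_k\|^2$, we obtain
\begin{align*}
\|X_{k+1}-X_*\|^2-\|X_k-X_*\|^2&=2\langle D,X_{k+1}-X_*\rangle-\|D\|^2\\
&\le2\varepsilon_k-2q_k\|F_k\|^2+2\langle d_k,D\rangle-\|D\|^2 .
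\end{align*}
Put $h_k=\ln(1+\|F_k\|^2)\le\|F_k\|^2$. Since the logarithm is concave,
\[
h_{k+1}-h_k\le q_k(\|F_{k+1}\|^2-\|F_k\|^2)\le-2\langle d_k,D\rangle+\|D\|^2 .
\]
Adding the two inequalities and using $\varepsilon_k\le\theta^2q_k\|F_k\|^2$, we find
\[
\|X_{k+1}-X_*\|^2+h_{k+1}\le\|X_k-X_*\|^2+h_k-\tfrac23(1-\theta^2)\|F_k\|^2 .
\]
The first claim follows because $h_0\le\|X_0-X_*\|^2$. Taking $X_*$ nearest to $X_k$, we see that $V_k:=\dist(X_k,C^*)^2+h_k$ decreases by at least $\frac23(1-\theta^2)\|F_k\|^2$ at each step. The second claim follows from $\|F_k\|^2\le V_k\le2\kappa^2\|F_k\|^2$ and $V_0\le4$.
\end{proof}

We can now bound the rank of the iterates independently of $n$.

\begin{theorem}\label{thm:upper}
A minimal run satisfies $\rank X_{k+1}\le\lceil9/(\theta\|F_k\|)^2\rceil$ and
\begin{align*}
\rank X_{k+1}&\le r+\lceil18r\kappa^2/\theta^2\rceil&&\text{under {\bf(H2)}},\\
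\rank X_{k+1}&\le\rank X_k+\lceil s/\theta^2\rceil&&\text{under {\bf(H3)}}.
\end{align*}
A truncated run that always takes the least accepted $p$ satisfies $\rank X_{k+1}\le\lceil9/(\theta\|F_k\|)^2\rceil$ and
\begin{align*}
\rank X_{k+1}&\le\max\big\{2r,\ \lceil13\kappa\sqrt r/(\theta^2\|F_k\|)\rceil\big\}&&\text{under {\bf(H2)}},\\
\rank X_{k+1}&\le\max\big\{\rank X_k+s,\ \lceil3\sqrt s/(\theta^2\|F_k\|)\rceil\big\}&&\text{under {\bf(H3)}}.
\end{align*}
\end{theorem}
\begin{proof}
In each case, let $p$ be the claimed bound. We may suppose that $p<n$, and it is enough to check that this $p$ is accepted. Recall that $\|F_k\|\le3\|d_k\|$. Since $t_p\le1$, Theorem~\ref{thm:opt} shows that both gaps are at most $1/p$. This proves the two general bounds.

Under {\bf(H2)}, let $W$ be the solution nearest to $X_k$. Then
\[
\|Y_k-W\|=\|(I-q_k\Pi)(X_k-W)\|\le\kappa\|F_k\|\le3\kappa\|d_k\| .
\]
By Corollary~\ref{cor:up}(a), the gaps of $R_p(Y_k)$ and $T_p(Y_k)$ are at most $18r\kappa^2\|d_k\|^2/(p-r)$ and $3\sqrt{2r}\,\kappa\|d_k\|/p$, respectively.

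Under {\bf(H3)}, apply Corollary~\ref{cor:up}(b) with $W=X_k$ and $r=\rank X_k$. The two gaps are at most $s\|d_k\|^2/(p-\rank X_k)$ and $\sqrt s\,\|d_k\|/p$. Each of these four quantities is at most $\theta^2\|d_k\|^2$ for the corresponding $p$.
\end{proof}

\section{Lower bounds on the rank}\label{sec:lower}

In this section, four examples show that the orders given by Theorem~\ref{thm:upper} cannot be improved. We write $\eta:=1-\theta$. To verify {\bf(H1)} we will use a standard observation: if $X,W\in C$ and $F(W)$ is a negative multiple of $F(X)\ne0$, then the segment from $X$ to $W$ contains a solution, and
\begin{equation}\label{eq:segment}
\dist(X,C^*)\le\sqrt2\,\|F(X)\|/\|F(W)\| .
\end{equation}

\subsection{Two prescribed entries}

The first example has coefficient matrices of the form used in the experiments of \cite{GGO}.

\begin{theorem}\label{thm:trunc}
Let $n\ge3$ and $F(X)=(X_{11}-3/8,\ X_{22}-3/8)$. This problem has a solution of rank one and satisfies {\bf(H0)}, {\bf(H1)} with $\kappa=8$, and {\bf(H3)} with $s=2$. Let $v=(e_1+e_2)/\sqrt2$. Every truncated run starting at $X_0=vv^T$ is infinite and satisfies
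\[
\rank X_k\ge\min\Big\{n-1,\ \frac1{3\theta^2\|F_k\|}\Big\},\qquad\forall\,k\ge1 .
\]
\end{theorem}
\begin{proof}
A solution is $uu^T$ with $u=\sqrt{3/8}\,(e_1+e_2)+e_3/2$. The set $\cA(C)$ is the triangle $\{y\ge0: y_1+y_2\le1\}$, which contains the disc of radius $\sqrt2/8$ centered at $(3/8,3/8)$. Hence \eqref{eq:segment} gives $\kappa=8$.

We show by induction that
\[
X_k=(3/4+2x_k)vv^T+S_k,\qquad x_k>0,\quad S_k\succeq0,\quad S_ke_1=S_ke_2=0 .
\]
This holds for $k=0$. If it holds for $k$, then $F_k=(x_k,x_k)$ and, with $w=(e_1-e_2)/\sqrt2$,
\[
Y_k=(3/4+2x_k-q_kx_k)vv^T+S_k-q_kx_kww^T .
\]
As $\tr S_k<1/4$, the largest and smallest eigenvalues of $Y_k$ are simple, with eigenvectors $v$ and $w$. Corollary~\ref{cor:low} applies with $t=q_kx_k$, and $t_{n-1}=(2-n)q_kx_k<0$. Thus $P_C(Y_k)$ has rank $n-1$. Every truncated projection of $Y_k$ therefore has the form $\sum_{i\le p}(\lambda_i-\tau)v_iv_i^T$, with $p\le n-1$ and $\tau=(\sum_{i\le p}\lambda_i-1)/p<0$. It follows that $X_{k+1}$ has the required form, with
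\[
2x_{k+1}=2x_k-q_kx_k-\tau>x_k .
\]
Finally, $\varepsilon_k=2\theta^2q_k^2x_k^2$, so that
\[
\frac t{\varepsilon_k}\ge\frac1{2\theta^2x_k}\ge\frac1{4\theta^2x_{k+1}}\ge\frac1{3\theta^2\|F_{k+1}\|},
\]
and Corollary~\ref{cor:low} gives the result.
\end{proof}

For $\theta=0.9$, Theorem~\ref{thm:upper} shows that a minimal run on this problem has $\rank X_k\le1+3k$. By Proposition~\ref{prop:conv}, a truncated run reaches rank $n-1$ after $O(\log n)$ iterations, whatever rule is used to update $p$.

\subsection{A unique solution of low rank}

Next, we show that both bounds under {\bf(H2)} have the right dependence on $r$ and $\kappa$.

\begin{theorem}\label{thm:unique}
Let $r\ge1$, $\kappa\ge8/\eta^2$ and $n\ge r\kappa^2$. There is a problem satisfying {\bf(H0)} and {\bf(H1)}, whose only solution has rank $r$, with the following property. If $\|X_0\|\le1/(\kappa\sqrt r)$, then every run is infinite and satisfies
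\[
\rank X_k\ge\min\Big\{n-1,\ \frac{\eta^2r\kappa^2}{17\,\theta^2}\Big\},\qquad\forall\,k\ge1,
\]
and every truncated run satisfies
\[
\rank X_k\ge\min\Big\{n-1,\ \frac{\eta^2\kappa\sqrt r}{32\,\theta^2\|F_k\|}\Big\},\qquad\forall\,k\ge1 .
\]
The condition on $X_0$ is met by $I/n$, and also by matrices of rank $\lceil r\kappa^2\rceil$.
\end{theorem}
\begin{proof}
Let $P=\sum_{i\le r}e_ie_i^T$, $c=\sqrt{1-\kappa^{-2}}$ and
\[
X_*=\frac Pr,\qquad K=\frac c{\sqrt r}P+\frac1\kappa e_ne_n^T .
\]
Then $\|K\|=1$. Let the $A_\ell$ be an orthonormal basis of the orthogonal complement of $K$, and let $b=\cA(X_*)$. With $\beta(X):=\langle X_*-X,K\rangle$, we have $\|X-X_*\|^2=\beta(X)^2+\|F(X)\|^2$.

For $X\in C$, write $\beta(X)=cx-y/\kappa$, where $x=\langle X_*-X,P\rangle/\sqrt r$ and $y=X_{nn}$. Both $x$ and $y$ lie in $[0,\|X-X_*\|]$, and $1/\kappa\le c$. Hence $|\beta(X)|\le c\|X-X_*\|$, and consequently
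\begin{equation}\label{eq:EBunique}
\|X-X_*\|\le\kappa\|F(X)\|,\qquad|\beta(X)|\le c\kappa\|F(X)\| .
\end{equation}
This proves that $C^*=\{X_*\}$ and that {\bf(H1)} holds.

Put $\beta_k=\beta(X_k)$ and $\omega=4/(\eta\kappa)\le\eta/2$. We claim that, for all $k$,
\begin{equation}\label{eq:cone}
\beta_k>0,\qquad\|F_k\|\le\omega\beta_k .
\end{equation}
For $k=0$, this follows from $\beta_0\ge(c-1/\kappa)/\sqrt r\ge1/(2\sqrt r)$ and $\|F_0\|\le\|\Pi X_*\|+\|X_0\|\le2/(\kappa\sqrt r)$. Suppose that \eqref{eq:cone} holds for $k$. Since $Y_k=(1-q_k)X_k+q_k(X_*-\beta_kK)$, we can write
\[
Y_k=M_k-\frac{q_k\beta_k}\kappa e_ne_n^T,\qquad M_k:=(1-q_k)X_k+q_k\Big(\frac1r-\frac{c\beta_k}{\sqrt r}\Big)P .
\]
As $K\succeq0$, we have $\beta_k\le\langle X_*,K\rangle=c/\sqrt r$, and so $M_k\succeq0$. Also, $t:=1-\tr M_k=q_kc\sqrt r\,\beta_k>0$. The matrix $W=M_k+tI/n$ lies in $C$, and $\|W-Y_k\|\le2q_k\beta_k/\kappa$ because $n\ge r\kappa^2$. Thus \eqref{eq:nonexp} yields
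\[
\|X_{k+1}-Y_k\|\le q_k\beta_k(2/\kappa+\theta\omega)=q_k\omega\beta_k(1-\eta/2).
\]
Since $\|F(Y_k)\|=(1-q_k)\|F_k\|$ and $\beta(Y_k)=\beta_k$, we obtain
\[
\|F_{k+1}\|\le\omega\beta_k(1-q_k\eta/2),\qquad\beta_{k+1}\ge\beta_k(1-q_k\omega)\ge\beta_k(1-q_k\eta/2).
\]
This proves \eqref{eq:cone}. Together with \eqref{eq:EBunique}, it also gives $0<\beta_k\le2\beta_{k+1}\le2c\kappa\|F_{k+1}\|$.

Now $\varepsilon_k\le\theta^2q_k^2\omega^2\beta_k^2$ and $c^2\ge63/64$. Therefore,
\[
\frac{t^2}{\varepsilon_k}\ge\frac{c^2r}{\theta^2\omega^2}\ge\frac{\eta^2r\kappa^2}{17\,\theta^2},\qquad
\frac t{\varepsilon_k}\ge\frac{c\sqrt r}{\theta^2\omega^2\beta_k}\ge\frac{\eta^2\kappa\sqrt r}{32\,\theta^2\|F_{k+1}\|},
\]
and Corollary~\ref{cor:low} completes the proof.
\end{proof}

\subsection{Steps of rank three}\label{sec:log}

We now construct a problem satisfying {\bf(H3)} on which the rank of every run grows logarithmically. The idea is that trace must keep leaving the leading eigenvalue. The test \eqref{eq:test} forces a fixed share of this trace to go to eigenvalues no larger than a constant times the residual. New eigenvalues are therefore needed at each scale.

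Let $n\ge3$ and set
\[
L=\frac5\eta,\qquad\gamma=\frac1{L(L+1)},\qquad c=\sqrt{1-\gamma^2},\qquad\beta=\frac1{16(L+1)^2}.
\]
Consider the $n$ equations
\begin{equation}\label{eq:logprob}
\gamma(X_{11}-1+\beta)+cX_{22}=0,\qquad\sqrt2\,X_{2j}=0\quad(j\ne2).
\end{equation}
Their coefficient matrices are $A_1=\gamma e_1e_1^T+ce_2e_2^T$ and $(e_2e_j^T+e_je_2^T)/\sqrt2$. These are orthonormal and satisfy {\bf(H3)} with $s=3$. A solution of rank one is $uu^T$ with $u=\sqrt{1-\beta}\,e_1+\sqrt\beta\,e_3$.

For $X\in\Sn$, let $G(X)$ be the matrix that agrees with $X$ on the second row and column and is zero elsewhere. Define
\[
H(X)=G(X)-X_{22}e_2e_2^T,\quad x(X)=X_{11}-1+\beta,\quad f(X)=\gamma x(X)+cX_{22}.
\]
Omitting the argument, we have
\begin{equation}\label{eq:logF}
\cA^*F=fA_1+H,\qquad\|F\|=\sqrt{f^2+\|H\|^2}\le\gamma|x|+\|G\| .
\end{equation}
Moreover, $X-H=(X+JXJ)/2$ for the reflection $J=I-2e_2e_2^T$.

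Let us check {\bf(H1)}. If $X\in C$, then $X-H\in C$ and $F(X-H)=(f,0,\dots,0)$. At $e_2e_2^T$ and $e_3e_3^T$, the map $H$ vanishes, and $f$ takes values of opposite signs and of modulus at least $\gamma/\sqrt2$. By \eqref{eq:segment}, $\dist(X,C^*)\le\|H\|+2|f|/\gamma$. Hence {\bf(H1)} holds with $\kappa=3/\gamma\le90/\eta^2$.

In the next two lemmas, we fix a run starting at $X_0=e_1e_1^T$ and an index $N\ge1$ such that
\begin{equation}\label{eq:room}
\rank X_k\le n-3,\qquad k=1,\dots,N .
\end{equation}
We write $x_k,f_k,G_k,H_k$ for the values at $X_k$. For $k<N$, put $\sigma_k=\lambda_1(Y_k-X_{k+1})$ and $U_k=\sigma_kI-(Y_k-X_{k+1})$. Then
\begin{equation}\label{eq:U}
X_{k+1}=Y_k-\sigma_kI+U_k,\quad U_k\succeq0,\quad\langle U_k,X_{k+1}\rangle\le\varepsilon_k,\quad\sigma_k\ge0 .
\end{equation}
Indeed, $\langle U_k,X_{k+1}\rangle=g(Y_k,X_{k+1})$. By \eqref{eq:room}, the kernel of $X_{k+1}$ contains a unit vector $z$ orthogonal to $e_1$ and $e_2$. Since $z^Td_kz=0$, we get $\sigma_k\ge z^TX_kz\ge0$.

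The first lemma shows that no choice of the projections makes the run converge faster than linearly.

\begin{lemma}\label{lem:slow}
For $k\le N$, we have $0<x_k\le\beta$ and
\begin{equation}\label{eq:slow}
\gamma x_k\le f_k\le\|F_k\|\le(L+1)\gamma x_k=x_k/L .
\end{equation}
Moreover, $x_{k+1}\ge3x_k/5$ for $k<N$.
\end{lemma}
\begin{proof}
The bound $x\le\beta$ holds on all of $C$. We prove by induction that $x_k>0$ and $\|G_k\|\le L\gamma x_k$, which implies \eqref{eq:slow} by \eqref{eq:logF}. For $k=0$, we have $x_0=\beta$ and $G_0=0$. Assume the claim for some $k<N$.

Since $X_{k+1}-G_{k+1}\succeq0$ and $\tr G_{k+1}\ge0$, it follows from \eqref{eq:U} that
\[
\langle G_{k+1}-G(Y_k),G_{k+1}\rangle=\langle X_{k+1}-Y_k,G_{k+1}\rangle\le\langle U_k,G_{k+1}\rangle\le\varepsilon_k .
\]
Hence $\|G_{k+1}\|\le\|G(Y_k)\|+\sqrt{\varepsilon_k}$. Next,
\[
G(Y_k)=(1-q_k)H_k+\big[(1-q_kc^2)(X_k)_{22}-q_kc\gamma x_k\big]e_2e_2^T,
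\]
so that $\|G(Y_k)\|\le(1-q_kc^2)\|G_k\|+q_k\gamma x_k$. By \eqref{eq:logF}, $\sqrt{\varepsilon_k}\le\theta q_k(\gamma x_k+\|G_k\|)$. Using $c^2-\theta=\eta-\gamma^2$, $L\eta=5$ and $L\gamma^2\le1$, we conclude that
\[
\|G_{k+1}\|\le\big(1-q_k(\eta-\gamma^2)\big)L\gamma x_k+2q_k\gamma x_k\le L\gamma x_k(1-2q_k/L).
\]
On the other hand, \eqref{eq:nonexp} with $W=X_k$ gives $|x_{k+1}-x_k|\le2\|d_k\|\le2q_kx_k/L$. Therefore $x_{k+1}\ge(1-2q_k/L)x_k\ge3x_k/5$ and $\|G_{k+1}\|\le L\gamma x_{k+1}$.
\end{proof}

The second lemma concerns the part of the trace that lies above a level $\rho>0$:
\[
\Psi_\rho(X):=\sum_i(\lambda_i(X)-\rho)_+=\max_{0\preceq P\preceq I}\langle P,X-\rho I\rangle .
\]
This function is convex and orthogonally invariant. The maximum is attained at the spectral projector of $X$ for the eigenvalues larger than $\rho$.

\begin{lemma}\label{lem:psi}
Let $B=4\theta^2(L+1)^2$ and $k<N$. If $Bx_k\le\rho\le1/4$, then
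\[
\Psi_\rho(X_{k+1})\le\Psi_\rho(X_k)-\tfrac14(x_k-x_{k+1})_+ .
\]
\end{lemma}
\begin{proof}
Let $P$ and $Q$ be the spectral projectors of $X_{k+1}$ and $Y_k$, respectively, for the eigenvalues larger than $\rho$. Since $(X_{k+1})_{11}>1-\beta>\rho$, we have $\tr P\ge1$. Also, $\rho P\preceq X_{k+1}$. Thus \eqref{eq:U} gives
\begin{equation}\label{eq:psi1}
\Psi_\rho(X_{k+1})=\langle P,Y_k-\rho I\rangle-\sigma_k\tr P+\langle P,U_k\rangle\le\Psi_\rho(Y_k)-\sigma_k+\frac{\varepsilon_k}\rho .
\end{equation}
The matrix $X'=X_k-q_kH_k$ is a convex combination of $X_k$ and $JX_kJ$. Hence $X'\in C$ and $\Psi_\rho(X')\le\Psi_\rho(X_k)$. Since $Y_k=X'-q_kf_kA_1\preceq I$, we have $Y_k-\rho I\preceq Q$. By \eqref{eq:slow},
\[
Q_{11}\ge1-\beta+x_k-q_k\gamma f_k-\rho\ge1-\beta-\rho\ge1/2 ,
\]
and therefore
\begin{equation}\label{eq:psi2}
\Psi_\rho(Y_k)=\langle Q,X'-\rho I\rangle-q_kf_k\langle Q,A_1\rangle\le\Psi_\rho(X_k)-q_k\gamma f_k/2 .
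\end{equation}
Put $\Delta=\sigma_k+q_k\gamma f_k/2$. By \eqref{eq:slow}, $\Delta\ge q_k\gamma^2x_k/2>0$ and
\[
\varepsilon_k\le\theta^2q_k^2(L+1)^2\gamma^2x_k^2\le Bx_k\Delta/2\le\rho\Delta/2 .
\]
So \eqref{eq:psi1} and \eqref{eq:psi2} imply $\Psi_\rho(X_{k+1})\le\Psi_\rho(X_k)-\Delta/2$. Finally, the $(1,1)$ entry of the identity in \eqref{eq:U} gives $x_k-x_{k+1}\le q_k\gamma f_k+\sigma_k\le2\Delta$.
\end{proof}

It remains to add up these decrements while the level $\rho$ is lowered.

\begin{theorem}\label{thm:log}
Problem \eqref{eq:logprob} has a solution of rank one and satisfies {\bf(H0)}, {\bf(H1)} with $\kappa=90/\eta^2$, and {\bf(H3)} with $s=3$. For every run starting at $X_0=e_1e_1^T$, every $\delta>0$ and every $N\ge1$ with $\|F_N\|\le\delta$,
\[
\max_{1\le k\le N}\rank X_k\ \ge\ \min\Big\{n-2,\ \frac{\eta^2}{960\,\theta^2}\ln\frac{\|F_0\|}\delta\Big\},
\]
where $\|F_0\|=\gamma\beta$ depends only on $\theta$.
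\end{theorem}
\begin{proof}
The first sentence was proved above. If \eqref{eq:room} fails, the inequality is clear, so suppose that it holds. For $X\in C$, define
\[
\Phi_\rho(X):=\frac{1-\Psi_\rho(X)}\rho=\sum_i\min\Big\{1,\frac{\lambda_i(X)}\rho\Big\}.
\]
Then $0\le\Phi_\rho(X)\le\rank X$, and $\Phi_\rho(X)$ is nonincreasing in $\rho$. Let $\bar x_k=\max_{k\le j\le N}x_j$ and $\rho_k=B\bar x_k$. The levels $\rho_k$ are nonincreasing, and $Bx_k\le\rho_k\le B\beta\le1/4$. By Lemma~\ref{lem:psi},
\[
\Phi_{\rho_{k+1}}(X_{k+1})\ge\Phi_{\rho_k}(X_{k+1})\ge\Phi_{\rho_k}(X_k)+\frac{(x_k-x_{k+1})_+}{4B\bar x_k}.
\]
Since $\bar x_k=\max\{x_k,\bar x_{k+1}\}$, we have $\bar x_k-\bar x_{k+1}\le(x_k-x_{k+1})_+$, and Lemma~\ref{lem:slow} gives $\bar x_{k+1}\ge3\bar x_k/5$. Hence
\[
\ln\frac{\bar x_k}{\bar x_{k+1}}\le\frac{\bar x_k-\bar x_{k+1}}{\bar x_{k+1}}\le\frac53\,\frac{(x_k-x_{k+1})_+}{\bar x_k}.
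\]
Summing over $k=0,\dots,N-1$, with $\bar x_0=\beta$ and $\bar x_N=x_N$, we obtain
\[
\rank X_N\ge\Phi_{\rho_N}(X_N)\ge\frac3{20B}\ln\frac\beta{x_N}.
\]
The result follows from $B\le144\,\theta^2/\eta^2$ and $\gamma x_N\le\|F_N\|\le\delta$.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:trunc}, \ref{thm:unique} and \ref{thm:log} use only $0<q_k\le1$. These three bounds therefore hold for every choice of the parameters $\mu_k>0$. They also hold for variable forcing parameters $\theta_k\le\theta$, since lowering $\theta_k$ only restricts the accepted projections.
\end{remark}

\subsection{Problems with some solution of rank one}

The last example shows that the existence of a low-rank solution does not, by itself, improve the general bound. It combines Proposition~\ref{prop:conv} with the classical argument of \cite[Section~7.4]{Jaggi}.

\begin{proposition}\label{prop:some}
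For $n\ge8$, there is a problem that has a solution of rank one and satisfies {\bf(H0)} and {\bf(H1)} with $\kappa=1$, for which every run with $\|X_0\|^2\le1/8$ has the following property: if $\|F_k\|\le\delta$, then $\rank X_k\ge\min\{n/2,\,1/(8\delta^2)\}$. The starting point may have rank $8$.
\end{proposition}
\begin{proof}
Let the $A_\ell$ be an orthonormal basis of the orthogonal complement of $e_1e_1^T-I/n$, and let $b=\cA(I/n)$. Both $I/n$ and $e_1e_1^T$ are solutions. The zero of $F$ nearest to $X\in C$ is the block diagonal matrix with blocks $X_{11}$ and $(1-X_{11})I/(n-1)$. It lies in $C$, and so $\kappa=1$.

On $C$ we have $\|X-I/n\|^2=\|X\|^2-1/n$. Proposition~\ref{prop:conv} with $X_*=I/n$ thus gives $\|X_k\|^2\le1/4$. Let $S$ be $X_k$ without its first row and column, and let $p=\rank X_k$. Then $\tr S\ge1/2$. If $p<n/2$, then $p\le(n-1)/2$ and
\[
\|F_k\|^2\ge\|S\|^2-\frac{(\tr S)^2}{n-1}\ge(\tr S)^2\Big(\frac1p-\frac1{n-1}\Big)\ge\frac1{8p}.\qedhere
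\]
\end{proof}

We can now state the content of Table~\ref{tab} precisely. The \emph{rank of a run at accuracy $\delta$} is the largest rank among $X_1,\dots,X_N$, where $N$ is the first index with $\|F_N\|\le\delta$; it is zero if $N=0$.

\begin{corollary}\label{cor:table}
Fix $\theta\in(0,1)$, $\kappa\ge90/(1-\theta)^2$, $r\ge1$ and $s\ge3$. For a given problem and starting point, minimize the rank at accuracy $\delta$ over all runs, or over all truncated runs. Then take the supremum over all dimensions, problems and starting points that satisfy {\bf(H0)}, {\bf(H1)} and the condition in one row of Table~\ref{tab}. As $\delta\to0$, the two resulting quantities have the orders shown in that row.
\end{corollary}
\begin{proof}
By Proposition~\ref{prop:conv}, $N\le\lceil6\kappa^2(1-\theta^2)^{-1}\ln(2/\delta)\rceil$. Since $\|F_k\|>\delta$ for $k<N$, Theorem~\ref{thm:upper} gives all six upper bounds. For the lower bounds, take $n$ large in Theorem~\ref{thm:unique} for the first row, in Theorems~\ref{thm:log} and \ref{thm:trunc} for the second, and in Proposition~\ref{prop:some} with $\rank X_0=8$ for the third. In these examples $\|F_0\|$ is bounded below by a positive constant for all large $n$, so $N\ge1$ when $\delta$ is small.
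\end{proof}

\section{Final remarks}\label{sec:final}

We determined the least rank of an inexact projection onto the spectrahedron, and the worst-case growth of the rank along the LMM-IP. Under {\bf(H2)} or {\bf(H3)}, replacing $T_p$ by $R_p$ lowers this growth from $1/\delta$ to a constant or a logarithm. The replacement leaves the acceptance test unchanged, so any convergence result for $\varepsilon$--projections still applies, whether or not $F$ is affine. The lower bounds show that, in the three classes considered, a further improvement of the order cannot come from a better choice of the projections.

Our statements about runs concern affine $F$ under {\bf(H0)} and {\bf(H1)}, with full steps and exact eigenpairs. They measure rank rather than running time, and we have not optimized the constants. In particular, the constant in Theorem~\ref{thm:log} is small, and that result should be read asymptotically. Its example has $n$ equations. We do not know whether logarithmic growth can be forced on every run with a number of equations that does not depend on $n$.

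\begin{thebibliography}{99}

\bibitem{AFP} A. A. Aguiar, O. P. Ferreira, L. F. Prudente, Inexact gradient projection method with relative error tolerance, arXiv:2101.11146 (2021).

\bibitem{AHHL} Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li, Linear convergence of a Frank-Wolfe type algorithm over trace-norm balls, in: Advances in Neural Information Processing Systems 30, 2017.

\bibitem{BFHRS} R. Behling, A. Fischer, G. Haeser, A. Ramos, K. Sch\"onefeld, On the constrained error bound condition and the projected Levenberg-Marquardt method, Optimization 66 (2017) 1397--1411.

\bibitem{BFHIY} R. Behling, A. Fischer, M. Herrich, A. Iusem, Y. Ye, A Levenberg-Marquardt method with approximate projections, Comput. Optim. Appl. 59 (2014) 5--26.

\bibitem{Bhatia} R. Bhatia, Matrix Analysis, Springer, New York, 1997.

\bibitem{DFP} R. D\'iaz Mill\'an, O. P. Ferreira, L. F. Prudente, Alternating conditional gradient method for convex feasibility problems, arXiv:1912.04247 (2019).

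\bibitem{Garber19} D. Garber, On the convergence of projected-gradient methods with low-rank projections for smooth convex minimization over trace-norm balls and related problems, arXiv:1902.01644 (2019).

\bibitem{Garber26} D. Garber, Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity, arXiv:2608.09569 (2026).

\bibitem{GGO} D. S. Gon\c calves, M. L. N. Gon\c calves, F. R. Oliveira, Levenberg-Marquardt methods with inexact projections for constrained nonlinear systems, arXiv:1908.06118 (2019).

\bibitem{Hazan} E. Hazan, Sparse approximate solutions to semidefinite programs, in: LATIN 2008: Theoretical Informatics, Springer, 2008, pp. 306--316.

\bibitem{Jaggi} M. Jaggi, Convex optimization without projection steps, arXiv:1108.1170 (2011).

\bibitem{KYF} C. Kanzow, N. Yamashita, M. Fukushima, Levenberg-Marquardt methods with strong local convergence properties for solving nonlinear equations with convex constraints, J. Comput. Appl. Math. 172 (2004) 375--397.

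\bibitem{KBCK} A. Kyrillidis, S. Becker, V. Cevher, C. Koch, Sparse projections onto the simplex, in: Proceedings of the 30th International Conference on Machine Learning, 2013.

\bibitem{LB} H. Liu, R. Foygel Barber, Between hard and soft thresholding: optimal iterative thresholding algorithms, Inf. Inference 9 (2020) 899--933.

\bibitem{QWZ} H. Qi, H. Wang, L. Zhang, Rank-adaptive and linearly convergent Frank-Wolfe method over spectrahedron via nonconvex oracle, arXiv:2609.08522 (2026).

\end{thebibliography}

\end{document}
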